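# Limits of Acceleration in Hybrid Sequential Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much any correction can shorten the transient of sequential feedback optimization (SFO). We consider smooth plants with contraction factor $\rho$ and sampling period $\eta$ that start at a steady state. The controller measures the state exactly and can evaluate the model and its Jacobian only at that state. Its input may leave the feasible set by a headroom $A\le1$. For a sufficiently large fixed smoothness bound and small $\varepsilon$, we show that the optimal time to find an $\varepsilon$-stationary input, in the worst case over all dimensions, is
$$\varepsilon^{-2}\max\Big\{\eta,\ e^{-2\sqrt{\ell\ln(1/\rho)}}\Big\},\qquad \ell=\max\Big\{2,\ \ln\frac{\min\{A,\sqrt\varepsilon\}}{\varepsilon}\Big\},$$
up to factors polynomial in $\ell$. Without headroom, no hybrid scheme improves on the worst-case time of SFO by more than a constant factor. With headroom and fast sampling, the achievable gain is unbounded but subpolynomial in $1/\varepsilon$, and it saturates at $A=\sqrt\varepsilon$. It is attained by adding plant-independent pulses to SFO.

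## I. Introduction

Feedback optimization (FO) closes the loop between an optimization algorithm and a stable plant in order to reach an efficient steady state [3]. Each gradient step requires the steady-state sensitivity. Sequential feedback optimization obtains it by linearizing the dynamics at the measured state [2].

The main limitation of this approach is that the state lags behind the input, so the linearization is reliable only if the input moves slowly. Huang and Grammatico [1] therefore proposed hybrid SFO (H-SFO), which adds a correction based on recursive least squares (RLS) or extremum seeking control (ESC). They prove, under a spectral condition, that the iterates approach a neighborhood of the optimum. Their wind farm simulations also show a faster early transient. How large this acceleration can be, for these or any other corrections, is left open.

Earlier results on the speed of FO fall into three groups. Stability analyses give sufficient bounds on the controller gain [2], [4]. Nonconvex analyses bound the time that specific model-free controllers need to reach approximate stationarity [5], [6]. Oracle lower bounds apply to whole classes of algorithms, but they concern static objectives. In particular, $\Omega(\varepsilon^{-2})$ gradient evaluations are needed to find an $\varepsilon$-stationary point [7], and fixed gradient delays are treated in [8]. At one evaluation per sample, the bound of [7] corresponds to a time of order $\eta\varepsilon^{-2}$, which vanishes under fast sampling. A delay model does not settle the question either, because a lag can be shortened by overdriving the input.

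This paper determines the optimal worst-case time, up to logarithmic factors, for smooth contractive plants of arbitrary order whose model is available only at the measured state. The key observation is that such a plant locally acts as a chain of lags in which the $r$-th lag has gain of order at most $\rho^r$. This lag must be reset once every $\rho^{-r}$ gradient steps, and a reset with amplitude $\varepsilon e^{\ell}$ takes a time of about $e^{-\ell/r}$. The time per gradient step is thus governed by $\max_r\rho^re^{-\ell/r}$.

There are two contributions. First, we construct plants on which every randomized controller with this information needs the time stated in the abstract, up to a factor $O(\sqrt\ell)$. They have $O(\sqrt\ell)$ states and many inputs, and the bound covers both variants of H-SFO. Second, we design a deterministic controller that attains this time, up to a power of $\ell$, on the whole class.

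## II. Problem Formulation

Consider the sampled system
$$x_{k+1}=f(x_k,u_k):=(1-\eta)x_k+\eta\,\psi(x_k,u_k),\qquad y_k=x_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and $\eta\in(0,1]$. Step $k$ occurs at *time* $\eta k$. Norms are Euclidean or induced by the Euclidean norm. We fix $\rho\in(0,1)$ and $K\ge1$.

**Assumption 1.** *On $\mathbb R^n\times\mathbb R^p$, we have $\|\nabla_x\psi\|\le\rho$ and $\|\nabla_u\psi\|\le K$, and $\nabla\psi$ is $K$-Lipschitz.*

Every constant input $u$ then has a unique steady state $\phi(u)$. The objective is
$$\min_{u\in\mathcal U}\ F(u):=J(u,\phi(u)).$$

**Assumption 2.** *The set $\mathcal U$ is convex and compact, with diameter at most $K$. On $\mathcal U\times\mathbb R^n$, the gradient $\nabla J$ is bounded by $K$ and $K$-Lipschitz, and $J(\cdot,y)$ is $(1/K)$-strongly convex. The plant starts at $x_0=\phi(v_0)$ for a given $v_0\in\mathcal U$.*

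These conditions imply Assumptions 1 and 2 of [1], with $\rho_f=1-\eta(1-\rho)$. For $\eta=1$, the form (1) places no restriction on $f$. We do not impose the spectral condition of [1], so $F$ may be nonconvex. We call $u\in\mathcal U$ *$\varepsilon$-stationary* if
$$G(u):=\|u-\mathrm{proj}_{\mathcal U}(u-\nabla F(u))\|\le\varepsilon .$$

The linearized sensitivity and the SFO gradient are
$$H_{\rm lin}=(I-\nabla_x\psi)^{-1}\nabla_u\psi,\qquad d(x,u)=\nabla_uJ(u,x)+H_{\rm lin}(x,u)^\top\nabla_yJ(u,x).$$
Since $\|(I-\nabla_x\psi)^{-1}\|\le1/(1-\rho)$, both are bounded and Lipschitz (cf. [2, Lemma 3.2]). Moreover, $\nabla\phi(u)=H_{\rm lin}(\phi(u),u)$ and $\nabla F(u)=d(\phi(u),u)$. Hence there is $L=L(\rho,K)\ge1$ such that $\phi$, $\nabla\phi$ and $\nabla F$ are $L$-Lipschitz, $\max_{\mathcal U}F-\min_{\mathcal U}F\le L$, and
$$\|d(x,u)-\nabla F(u)\|\le L\|x-\phi(u)\|.\tag{2}$$

For a *headroom* $A\in[0,1]$, let $\mathcal U_A$ be the set of points within distance $A$ of $\mathcal U$. Fix an integer $m\ge1$. An *admissible controller* knows all problem data except $\psi$, and at step $k$ it does the following:

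1. It measures $x_k$.
2. It evaluates $\psi$ and $\nabla\psi$ at $(x_k,u)$ for at most $m$ adaptively chosen inputs $u\in\mathcal U_A$.
3. It applies an input $u_k\in\mathcal U_A$, or stops and returns a point of $\mathcal U$.

Its decisions are arbitrary measurable functions of its observations and a random seed.

SFO, H-SFO-RLS and H-SFO-ESC are admissible with $A=0$ and $m=2$, whatever their weights, filters and probing signals. The restriction to the measured state is essential, since a controller that can evaluate $\psi$ everywhere can solve the problem offline.

Let $T^\ast(\varepsilon,A,\eta)$ be the infimum of the times $T$ with the following property. Some admissible controller returns an $\varepsilon$-stationary point by time $T$, with probability at least $1/2$, on every instance that satisfies Assumptions 1 and 2, in every dimension. Our bounds do not depend on $m$. They are expressed through
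$$a:=\ln\frac1\rho,\qquad \ell:=\max\Big\{2,\ln\frac{\min\{A,\sqrt\varepsilon\}}{\varepsilon}\Big\},\qquad S:=\min\Big\{\frac1\eta,\ e^{2\sqrt{a\ell}}\Big\},$$
with $\ell=2$ for $A=0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\rho$ and $K$.

## III. Shaped SFO Design

This section describes the controller that attains the upper bound. It keeps a nominal input $v\in\mathcal U$, updates $v$ by SFO steps, and applies $u_k=v+\omega_k$. The shaping signal $\omega_k$ brings the state close to $\phi(v)$ before the next linearization.

**Lag bank.** Time is divided into epochs. In an epoch that starts with nominal input $\bar v$, we define
$$\xi_j^+=(1-\eta)\xi_j+\eta\,\xi_{j-1}\quad(j\ge0),\qquad \xi_{-1}:=u_k,\tag{3}$$
with all $\xi_j$ initialized at $\bar v$. The mismatches are $\zeta_j:=\xi_j-v$. We write $\|\zeta\|_r:=\sup_{0\le j<r}\|\zeta_j\|$ for $1\le r\le\infty$.

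**Pulses.** For a block length $N\ge1$, define the polynomials
$$P(z)=(1-\eta+\eta z)^N,\qquad Q(z)=\eta\sum_{i=0}^{N-1}(1-\eta+\eta z)^i,$$
with coefficients $P_i$ and $Q_i$. A *pulse of order $j$* consists of $j+1$ blocks of $N$ steps. During block $i=0,\dots,j$, the shaping signal equals
$$\omega^{(i)}=-\binom ji(-P_0)^i\,\frac{P_0^{\,j+1}}{Q_0P_1^{\,j}}\,\zeta_j,\tag{4}$$
where $\zeta_j$ is read at the start of the pulse.

**Schedule.** Let $D:=\max\{0,\lfloor\log_2(S\ell^{-\nu})\rfloor\}$, where the constant $\nu=\nu(\rho,K)$ is fixed in Appendix D. For $l=0,\dots,D$, let $r_l$ be the least integer with
$$\rho^{r_l}\le\frac{(1-\rho)\,2^{-l}}{36K(D+1)},\tag{5}$$
and set
$$B:=2(D+1)r_D^2,\qquad N_l:=\Big\lfloor\frac{2^{l-D}}{B\eta}\Big\rfloor .$$
A *sweep of level $l$* applies the pulses of orders $0,1,\dots,r_l-1$ in turn, with block length $N_l$. Only the first $r_D$ lags need to be stored.

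> **Algorithm 1** (Shaped SFO)
>
> **Given:** $v=v_0$ and the step length $\kappa=\varepsilon/(2L)$.
>
> **For each epoch:**
> 1. Initialize the lag bank at $v$.
> 2. For $i=1,\dots,2^D$:
>    - Measure $x$ and compute $\tilde d=\mathrm{proj}_{\mathcal U}(v-d(x,v))-v$.
>    - If $\|\tilde d\|\le3\varepsilon/4$, return $v$. Otherwise update $v\leftarrow v+\kappa\tilde d/\|\tilde d\|$.
>    - If $D\ge1$, run a sweep of level $l$, where $2^l$ is the largest power of two that divides $i$.
> 3. Apply $u=v$ for $\lceil\ln(12L)/(\eta(1-\rho))\rceil$ steps.

The first lags are thus reset often and quickly, while the deeper lags are reset rarely and slowly.

*Relation to existing methods.* Cancelling the residual response of an uncertain system by a pulse train is the principle of input shaping [9], and it is closely related to ensemble control [10]. Expansions in repeated lags underlie Laguerre models [11]. The growth of the control effort on short horizons was quantified in [12] for a fixed linear system. Here the plant is nonlinear and its order is unbounded. The new element is the dyadic schedule, which interleaves cancellations of many orders with the gradient steps.

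## IV. Convergence Time Analysis

### A. Auxiliary lemmas

We first record the baseline, which follows from a standard descent argument.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and run SFO, $u_{k+1}=\mathrm{proj}_{\mathcal U}(u_k-\alpha d(x_k,u_k))$, from $u_0=v_0$ with $\alpha=\eta(1-\rho)/(4L^2)$. At least half of the first $\lceil8L/(\alpha\varepsilon^2)\rceil$ iterates are $\varepsilon$-stationary.*

The proof is in Appendix A. Returning a random iterate therefore solves the problem in time $O(\varepsilon^{-2})$.

The next lemma shows that the lag bank bounds the linearization error of every plant in the class.

**Lemma 2.** *Let Assumption 1 hold. Suppose that an epoch starts with $\|x-\phi(\bar v)\|\le\bar e$, and that $v$ and all applied inputs stay within distance $R$ of $\bar v$. Then, throughout the epoch,*
$$\|x-\phi(v)\|\le\bar e+C(R^2+\bar e^2)+K\sum_{j\ge0}\rho^j\|\zeta_j\|.\tag{6}$$

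**Lemma 3.** *Suppose that $\zeta_0=\dots=\zeta_{j-1}=0$, and apply a pulse of order $j$ with duration $t=(j+1)N\eta\le1/2$. At its end, $\zeta_0=\dots=\zeta_j=0$, and each $\|\zeta\|_r$ has grown by a factor of at most $1+2t$. The amplitude of the pulse is at most $(2/(N\eta))^{j+1}$ times the initial value of $\|\zeta_j\|$.*

Both lemmas are proved in Appendix B.

### B. Main result

**Theorem 1.** *There is an absolute constant $K_0$ with the following property. For every $\rho\in(0,1)$ and $K\ge K_0$, there are $c,C,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$, $A\in[0,1]$, $\eta\in(0,1]$ and $m\ge1$,*
$$\frac{c}{\sqrt\ell}\cdot\frac1{S\varepsilon^2}\ \le\ T^\ast(\varepsilon,A,\eta)\ \le\ \ell^{\,C}\cdot\frac1{S\varepsilon^2}.$$
*Algorithm 1 achieves the upper bound deterministically with $m=1$. The lower bound holds already for plants with $O(\sqrt\ell)$ states and sufficiently many inputs.*

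The proof is in Appendix D. The theorem describes three regimes.

*No headroom.* If $A=O(\varepsilon)$, then $\ell$ and $S$ are bounded, and $T^\ast=\Theta(\varepsilon^{-2})$ uniformly in $\eta$. This includes the setting of [1], where every input is projected onto $\mathcal U$. By Lemma 1, SFO is then optimal up to a constant factor. A correction may help on a particular plant, as the simulations in [1] indicate, but it cannot improve the worst-case order.

*Moderate headroom.* For $\varepsilon\ll A\le\sqrt\varepsilon$, the best gain over SFO is $\exp\big(2\sqrt{a\ln(A/\varepsilon)}\big)$, up to powers of $\ell$, unless the sampling rate $1/\eta$ is smaller.

*Saturation.* If $\sqrt\varepsilon\le A\le1$ and $\eta\le e^{-\sqrt{2a\ln(1/\varepsilon)}}$, then
$$T^\ast=\varepsilon^{-2}\exp\Big(-\sqrt{2\ln(1/\rho)\ln(1/\varepsilon)}+O(\ln\ln(1/\varepsilon))\Big).$$
In this regime, Algorithm 1 improves on the worst-case time of every tuning of H-SFO by more than any power of $\ln(1/\varepsilon)$. No admissible controller gains a positive power of $1/\varepsilon$.

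## V. Worst-Case Example

This section constructs the plants behind the lower bound. Descent requires discovering many hidden input directions in a fixed order. Each direction becomes visible only when the end of a lag chain has the correct sign, and the required sign alternates.

Hiding a chain of directions by a random rotation is the technique of [13] and [7]. A smooth indicator of progress along such a chain appears in [14]. We add gates that are driven by the plant state, which makes each discovery cost physical time.

### A. Construction

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Fix a smooth nondecreasing function $\chi\ge0$ whose derivative has compact support and satisfies $\chi'\ge2$ on $[-1,3]$. For an integer $1\le r\le\lceil\sqrt{\ell/a}\rceil$, set
$$\delta=3\varepsilon,\qquad s=\delta\rho^{-r},\qquad\sigma=\Lambda\sqrt{\delta s},\qquad M=\lfloor1/(4\sigma^2)\rfloor,$$
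where $\Lambda\ge16$ is an absolute constant fixed in Appendix C. Note that $\rho^{-r}=\varepsilon^{-o(1)}$ uniformly in $A$ and $r$. By decreasing $\varepsilon_0$, we may therefore assume that $s^2\le\delta/32$, that $M\ge r+3$, and that $\sigma$ is as small as needed.

The input is $u=(w,b)\in\mathbb R^{p-1}\times\mathbb R$, and $\mathcal U=\{\|w\|\le1\}\times[0,1]$. The state is $x=(X_0,\dots,X_r,Z,Y)\in\mathbb R^{r+3}$. For orthonormal vectors $\theta_1,\dots,\theta_M\in\mathbb R^{p-1}$, let
$$q_i=\theta_i^\top w,\qquad\gamma_i=\Gamma(q_i/\sigma),\qquad\pi_j=(1-\gamma_j)\prod_{i<j}\gamma_i .$$
The weights $\pi_j$ select the first coordinate $q_j$ that is still small. With the targets $b_j^\ast=(2+(-1)^j)s$, define
$$\begin{aligned}
W(q)&=\int_0^q\min\{2(t-\delta)_+,\sigma\}\,dt,\qquad V(b)=\delta\sqrt{s^2+b^2},\\
g_j&=\Gamma\big((-1)^jX_r/\delta\big)\big(1-\Gamma(Z/\delta)\big),\\
E_j&=V(b-b_j^\ast)-V(b-2s)-\delta^2g_j\,\chi(q_j/\delta),\\
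\Phi(w,b,X_r,Z)&=V(b-2s)-\sum_{i=1}^MW(q_i)+\sum_{j=1}^M\pi_jE_j .
\end{aligned}$$
Finally, with $\beta(b)=\sqrt{1+b^2}-1$, the plant and the cost are
$$\begin{aligned}
\psi(x,u)&=\big(b-2s,\ \rho X_0,\ \dots,\ \rho X_{r-1},\ \beta(b),\ \Phi-\beta(b)\big),\\
J(u,x)&=\tfrac12\|w\|^2+\beta(b)+Y .
\end{aligned}\tag{7}$$
We take $v_0=(0,2s)$, so that $x_0$ does not depend on the $\theta_i$. The steady-state cost is
$$F(w,b)=\tfrac12\|w\|^2+\Phi\big(w,b,\rho^r(b-2s),\beta(b)\big).\tag{8}$$

### B. Properties

We say that gate $j$ is *accessible* at a state if $(-1)^jX_r\ge\delta/4$ and $Z\le\delta/2$. Otherwise $g_j$ vanishes in a neighborhood of that state. Two consecutive gates are never accessible at the same state. The state $Z$ records the recent energy of $b$ and closes all gates when this energy is large. This causes the saturation at $A=\sqrt\varepsilon$.

**Lemma 4.** *The instance (7) satisfies Assumptions 1 and 2 with the given $\rho$ and an absolute constant $K=K_0$.*

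**Lemma 5.** *If $u\in\mathcal U$ and $q_M\le\sigma/4$, then $G(u)>\varepsilon$.*

**Lemma 6.** *Apply any inputs in $\mathcal U_A$. If $r+3$ consecutive gates are accessible at steps $k_1<\dots<k_{r+3}$, respectively, then $\eta(k_{r+3}-k_1)\ge(\rho/8)e^{-\ell/r}$.*

The proofs are in Appendix C.

## VI. Conclusion

We determined, up to logarithmic factors, how much SFO can be accelerated in the worst case when the model is available only at the measured state. Without actuator headroom, corrections gain at most a constant factor. With headroom, a plant-independent pulse schedule achieves the optimal subpolynomial gain.

The results are asymptotic in $\varepsilon$ and assume exact measurements, and the lower bound uses many inputs. Algorithm 1 has not been tested numerically. The exact power of $\ell$, the effect of noise and the case of a fixed number of inputs remain open.

## Appendix A: Proof of Lemma 1

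Let $\Delta_k=\|u_{k+1}-u_k\|$ and $e_k=\|x_k-\phi(u_k)\|$. All sums run over the same initial segment of steps. We have $e_0=0$ and $e_{k+1}\le(1-\eta(1-\rho))e_k+L\Delta_k$. Young's convolution inequality gives
$$L\Big(\sum e_k^2\Big)^{1/2}\le\frac1{4\alpha}\Big(\sum\Delta_k^2\Big)^{1/2}.\tag{9}$$
By the projection inequality, (2) and the smoothness of $F$,
$$F(u_{k+1})-F(u_k)\le-\Big(\frac1\alpha-\frac L2\Big)\Delta_k^2+Le_k\Delta_k .$$
Summing, and using (9) and $L/2\le1/(4\alpha)$, yields $\sum\Delta_k^2\le2\alpha L$.

The map $\alpha\mapsto\|u-\mathrm{proj}_{\mathcal U}(u-\alpha d)\|/\alpha$ is nonincreasing [15, Theorem 10.9]. Since $\alpha\le1$, we get $G(u_k)\le\Delta_k/\alpha+Le_k$. With (9), this gives $\sum G(u_k)^2\le4L/\alpha$. Hence at most $4L/(\alpha\varepsilon^2)$ iterates have $G(u_k)>\varepsilon$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\bar x=\phi(\bar v)$, and let $\Psi_x,\Psi_u$ be the Jacobians of $\psi$ at $(\bar x,\bar v)$. Contractivity gives $\|x-\bar x\|\le\bar e+KR/(1-\rho)$ throughout the epoch. Define
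$$x^{\rm lin}:=\sum_{j\ge0}\Psi_x^j\Psi_u(\xi_j-\bar v).$$
By (3), this vector starts at zero and satisfies
$$(x^{\rm lin})^+=(1-\eta)x^{\rm lin}+\eta\big(\Psi_xx^{\rm lin}+\Psi_u(u_k-\bar v)\big).$$
Taylor's theorem then shows that $\tilde x:=x-\bar x-x^{\rm lin}$ obeys
$$\|\tilde x^+\|\le(1-\eta(1-\rho))\|\tilde x\|+\tfrac{\eta K}2\big(\|x-\bar x\|^2+R^2\big).$$
Thus $\|\tilde x\|\le\bar e+C(R^2+\bar e^2)$. Since $\nabla\phi(\bar v)=\sum_j\Psi_x^j\Psi_u$, we also have
$$\Big\|\phi(v)-\bar x-\sum_{j\ge0}\Psi_x^j\Psi_u(v-\bar v)\Big\|\le\tfrac L2R^2 .$$
Combining the two estimates with $\|\Psi_x^j\Psi_u\|\le K\rho^j$ proves (6). ∎

*Proof of Lemma 3.* Consider the formal series $\zeta(z)=\sum_i\zeta_iz^i$. One step maps it to $(1-\eta+\eta z)\zeta+\eta\omega$, so one block maps it to $P\zeta+Q\omega$. By (4) and the binomial theorem, the pulse maps it to
$$P^{j+1}\zeta-P_0^{\,j+1}\,\Pi\,\zeta_j,\qquad\Pi(z):=\frac{Q(z)(P(z)-P_0)^j}{Q_0P_1^{\,j}}.\tag{10}$$
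The polynomial $\Pi$ has nonnegative coefficients and lowest term $z^j$. Hence the coefficients of $z^0,\dots,z^j$ in (10) vanish.

Put $\tau=N\eta$. Then $Q(1)=\tau$, $P(1)-P_0\le\tau$, and $Q_0,P_1\ge\tau(1-\tau)$. Therefore
$$\Pi(1)\le(1-\tau)^{-(j+1)}\le(1-t)^{-1}\le1+2t,$$
so every higher coefficient of $\Pi$ is at most $2t$. The coefficients of $P^{j+1}$ are nonnegative and sum to one. For $j<i<r$, the coefficient of $z^i$ in (10) thus has norm at most $(1+2t)\|\zeta\|_r$. The amplitude bound follows from (4), $\binom ji\le2^j$ and $1/(Q_0P_1^j)\le2\tau^{-(j+1)}$. ∎

## Appendix C: Proofs of Lemmas 4–6

In this appendix, $C$ denotes absolute constants that do not depend on $\Lambda$. Since $\delta\le s$, the definitions give
$$|E_j|\le C\delta s=C\sigma^2/\Lambda^2,\qquad\|\nabla E_j\|\le C\delta\le C\sigma,\qquad\|\nabla^2E_j\|\le C.\tag{11}$$
We also claim that, for all numbers $h_1,\dots,h_M\in[-1,1]$,
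$$\Big\|\sum_jh_j\nabla\pi_j\Big\|\le\frac C\sigma,\qquad\Big\|\sum_jh_j\nabla^2\pi_j\Big\|\le\frac C{\sigma^2}.\tag{12}$$

To prove (12), it suffices to differentiate with respect to $q$, because the $\theta_i$ are orthonormal. Consider independent trials with success probabilities $\gamma_i$. Then $\Omega:=\sum_jh_j\pi_j$ is the expectation of $h_I$, where $I$ is the first failure, and $h_I:=0$ if no trial fails. The function $\Omega$ is multilinear in $\gamma$. A trial matters only if all earlier trials succeed, so for $i<k$,
$$|\partial_{\gamma_i}\Omega|\le2\prod_{l<i}\gamma_l,\qquad|\partial_{\gamma_i}\partial_{\gamma_k}\Omega|\le2\prod_{l<k,\ l\ne i}\gamma_l .$$
The function $1-\Gamma$ is nonnegative with bounded second derivative, so $(\Gamma')^2\le C(1-\Gamma)$. It follows that
$$\sigma^2\|\nabla_q\Omega\|^2\le C\sum_i(1-\gamma_i)\prod_{l<i}\gamma_l\le C,$$
$$\sigma^4\sum_{i<k}(\partial_{q_i}\partial_{q_k}\Omega)^2\le C\sum_{i<k}(1-\gamma_i)(1-\gamma_k)\prod_{l<k,\ l\ne i}\gamma_l\le C .$$
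Here the two sums are the probabilities of at least one and at least two failures. The diagonal entries of the Hessian are bounded by $C/\sigma^2$. This proves (12).

*Proof of Lemma 4.* By (11), (12) and $\sum_j\pi_j\le1$, the function $\sum_j\pi_jE_j$ has gradient at most $C\sigma$ and Hessian at most $C$. For the cross term $\sum_j\nabla\pi_j\nabla E_j^\top$, apply (12) with $h_j$ proportional to the derivative of $E_j$ in a fixed unit direction.

The gradient of $\sum_iW(q_i)$ is $2$-Lipschitz and has norm at most $\sigma\sqrt M\le1/2$. Also $|V'|\le\delta$ and $|V''|\le1$. Hence $\nabla\Phi$ is $C$-Lipschitz and, for small $\varepsilon$,
$$\|\nabla_w\Phi\|\le1,\qquad|\partial_b\Phi|\le1,\qquad\|\nabla_{(X_r,Z)}\Phi\|\le C\delta\le\rho.\tag{13}$$
The matrix $\nabla_x\psi$ consists of the two blocks $\rho I_r$ and $\nabla_{(X_r,Z)}\Phi^\top$, which occupy disjoint rows and columns. Its norm is therefore $\rho$. The remaining conditions follow from $|\beta'|,|\beta''|\le1$ and from $\beta''\ge2^{-3/2}$ on $[0,1]$. ∎

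*Proof of Lemma 5.* By (8) and (13), the point $w-\nabla_wF=-\nabla_w\Phi$ lies in the unit ball. Thus $G(u)\ge\|\nabla_wF\|\ge|F_i|$ for every $i$, where
$$F_i:=\theta_i^\top\nabla_wF=q_i-W'(q_i)+\sum_jE_j\,\partial_{q_i}\pi_j-\delta\,\pi_ig_i\,\chi'(q_i/\delta).$$

Suppose first that some $q_i$ lies in $(\sigma/4,\sigma/2)$. Since $\sigma\ge16\delta$, we have $q_i-W'(q_i)=2\delta-q_i\le-\sigma/8$. By (11) and (12), the sum over $j$ is at most $C\sigma/\Lambda^2$. We fix $\Lambda$ so that this is at most $\sigma/16$. The last term of $F_i$ is nonpositive, so $F_i\le-\sigma/16\le-\delta$.

Otherwise, every $\gamma_i$ equals $0$ or $1$, and all gradients $\nabla\pi_j$ vanish. Let $j$ be the first index with $q_j\le\sigma/4$, which exists by hypothesis. Then $\pi_j=1$ and all other weights vanish. Up to a term independent of $b$,
$$F=V(b-b_j^\ast)-\delta^2\chi(q_j/\delta)\,\hat g(b),\qquad\hat g(b):=\Gamma\Big((-1)^j\frac{b-2s}s\Big)\Big(1-\Gamma\Big(\frac{\beta(b)}\delta\Big)\Big).$$
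The second factor of $\hat g$ equals one on $[0,4s]$, because $\beta(4s)\le8s^2\le\delta/4$. Consequently, $\hat g$ equals one for $|b-b_j^\ast|\le s/2$, is nondecreasing on $[0,b_j^\ast]$, and is nonincreasing on $[b_j^\ast,1]$.

If $|b-b_j^\ast|\le s/2$, then $F_j=q_j-W'(q_j)-\delta\chi'(q_j/\delta)$. For $q_j\le-\delta$ and for $3\delta\le q_j\le\sigma/4$, we have $q_j-W'(q_j)\le-\delta$. For $-\delta\le q_j\le3\delta$, we have $q_j-W'(q_j)\le\delta$ and $\chi'\ge2$. In each case $F_j\le-\delta$.

If $|b-b_j^\ast|>s/2$, then $\partial_bF$ has the sign of $b-b_j^\ast$, and $|\partial_bF|\ge V'(s/2)=\delta/\sqrt5$. The endpoint of $[0,1]$ in the descent direction lies beyond $b_j^\ast$, at distance at least $\delta$ from $b$. Hence $G(u)\ge\delta/\sqrt5$.

In all cases, $G(u)\ge3\varepsilon/\sqrt5>\varepsilon$. ∎

*Proof of Lemma 6.* Let $t=\eta(k_{r+3}-k_1)$. We may assume that $t\le1/2$. For $i\ge1$ and $k<k'$,
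$$X_i(k')=(1-\eta)^{k'-k}X_i(k)+\eta\rho\sum_{l=k}^{k'-1}(1-\eta)^{k'-1-l}X_{i-1}(l).$$
Suppose that $k,k'\in[k_1,k_{r+3}]$ and that $X_i(k)$ and $X_i(k')$ have opposite signs. Then, for some $l\in[k,k')$, the value $X_{i-1}(l)$ has the sign of $X_i(k')$ and magnitude at least $|X_i(k')|/t$.

The state $X_r$ alternates in sign at $r+3$ steps, with magnitude at least $\delta/4$. Applying the observation $r$ times shows that $X_0$ alternates at three steps, with magnitude at least $\delta/(4t^r)$. In particular, $X_0$ passes from a positive value to a value at most $-\delta/(4t^r)$. Its dynamics then imply
$$\frac\delta{4t^r}\le2st+\Sigma,\qquad\Sigma:=\eta\sum_{l=k_1}^{k_{r+3}-1}\max\{-b_l,0\}.\tag{14}$$

We bound $\Sigma$ in two ways. Since $b_l\ge-A$, we have $\Sigma\le A$. Next, $Z\ge0$ at all steps, and $\beta(b)\ge b^2/4$ for $|b|\le2$. Summing over the same window,
$$\frac\delta2\ge Z(k_{r+3})\ge(1-t)\,\eta\sum_l\beta(b_l)\ge\frac\eta8\sum_lb_l^2 .$$
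The Cauchy–Schwarz inequality gives $\Sigma\le\sqrt{4\delta t}\le3\sqrt\varepsilon$. Thus $\Sigma\le3\min\{A,\sqrt\varepsilon\}\le\delta e^\ell$.

Substituting into (14) yields $1/(4t^r)\le\rho^{-r}+e^\ell\le2\rho^{-r}e^\ell$, which proves the claim. ∎

## Appendix D: Proof of Theorem 1

Steps 1–3 prove the upper bound, and Steps 4–6 prove the lower bound.

*Step 1 (choice of $\nu$).* For $D\ge1$, define
$$R:=2\varepsilon\,2^D\max_{0\le l\le D}\big(4B\,2^{D-l}\big)^{r_l}.$$
By (5), $r_l\le(l\ln2)/a+C\ln(D+1)$, and hence $B\le CD^3$. Since $l(D-l)\le D^2/4$,
$$\ln\frac R\varepsilon\le\frac{(D\ln2)^2}{4a}+CD\ln(D+1).$$
The definition of $D$ gives $0<D\ln2\le2\sqrt{a\ell}-\nu\ln\ell$. In particular, $(D\ln2)^2\le2\sqrt{a\ell}\,(2\sqrt{a\ell}-\nu\ln\ell)$. Therefore
$$\ln\frac R\varepsilon\le\ell-\Big(\frac\nu{2\sqrt a}-C\Big)\sqrt\ell\,\ln\ell,\qquad B\le C\ell^{3/2},$$
with $C$ independent of $\nu$.

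If $2^\nu>e^{2\sqrt{2a}}$, then $D\ge1$ forces $\ell>2$, so that $\varepsilon e^\ell=\min\{A,\sqrt\varepsilon\}$. Given a constant $c_1\in(0,1]$, we can thus fix $\nu$ so large that $D\ge1$ implies
$$R\le c_1\min\{A,\sqrt\varepsilon\},\qquad2^DB\le S\le1/\eta.\tag{15}$$
The second inequality gives $N_l\ge1$, and therefore $2^{l-D}/(2B)\le N_l\eta\le2^{l-D}/B$.

*Step 2 (mismatch within an epoch).* Let $D\ge1$. An epoch contains at most $2^{D-l}$ sweeps of level $l$, each with at most $r_D^2$ blocks. All its pulses together last at most $(D+1)r_D^2/B=1/2$. Lemma 3 therefore applies to each pulse, and the product of the growth factors is at most $e<3$. An update of $v$ increases each $\|\zeta\|_r$ by at most $\kappa$.

It follows that $\|\zeta\|_\infty\le3\cdot2^D\kappa$ at the start of every pulse. The amplitude bound of Lemma 3 and $\|v-\bar v\|\le2^D\kappa$ then give $\|\omega_k\|+\|v-\bar v\|\le R$. By (15), all applied inputs lie in $\mathcal U_A$.

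A sweep of level $l$ ends with $\|\zeta\|_{r_l}=0$. Set $r_{D+1}=\infty$, and consider the end of any sweep. Fewer than $2^{l+1}$ updates have occurred since the last sweep of level greater than $l$, or since the start of the epoch if there was none. Hence
$$\|\zeta\|_{r_0}=0,\qquad\|\zeta\|_{r_{l+1}}\le3\cdot2^{l+1}\kappa\quad(0\le l\le D).$$
Grouping the indices $r_l\le j<r_{l+1}$ and using (5), we obtain
$$K\sum_{j\ge0}\rho^j\|\zeta_j\|\le\frac K{1-\rho}\sum_{l=0}^D\rho^{r_l}\,6\cdot2^l\kappa\le\frac\kappa6=\frac\varepsilon{12L}.\tag{16}$$

*Step 3 (descent).* We show by induction that every epoch starts with $\|x-\phi(v)\|\le\bar e:=\varepsilon/(12L)$. This holds initially. Choose $c_1$ and $\varepsilon_0$ so that the term $C(R^2+\bar e^2)$ in (6) is at most $\bar e$, which (15) permits.

If $D\ge1$, then (6) and (16) give
$$\|x-\phi(v)\|\le\varepsilon/(4L)\tag{17}$$
at every linearization and after the last sweep. If $D=0$, then (17) holds at the only linearization, and the error after the update is at most $\bar e+L\kappa\le\varepsilon$. In both cases, the final hold divides the error by at least $12L$. This completes the induction.

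By (2) and (17), every computed gradient has error at most $\varepsilon/4$. A returned point therefore satisfies $G(v)\le\|\tilde d\|+\varepsilon/4\le\varepsilon$.

If the algorithm does not stop, then $d^\top\tilde d\le-\|\tilde d\|^2$ implies $\nabla F(v)^\top\tilde d/\|\tilde d\|\le-\varepsilon/2$. The update stays in $\mathcal U$ because $\kappa\le\|\tilde d\|$. It decreases $F$ by at least
$$\frac{\kappa\varepsilon}2-\frac{L\kappa^2}2=\frac{\varepsilon^2}{8L}.$$
There are thus at most $8L^2/\varepsilon^2$ updates.

Each epoch lasts a time of at most $C$, and each completed epoch contains $2^D\ge S\ell^{-\nu}/2$ updates. The total time is at most $C(1+\ell^\nu/(S\varepsilon^2))$. Since $\ell\ge2$ and $S\varepsilon^2\le1$ for small $\varepsilon$, the upper bound follows.

*Step 4 (auxiliary run).* Consider (7) with a uniformly random orthonormal frame $(\theta_1,\dots,\theta_M)$. By Lemma 4, every realization belongs to the class. Let $\psi^{[j]}$ be the map obtained by replacing $\theta_{j+1},\dots,\theta_M$ with zero.

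Suppose that $j<M$, that gate $j+1$ is not accessible at $x$, and that
$$|\theta_i^\top w|<\delta\quad\text{for all }i>j.\tag{18}$$
Then $\psi=\psi^{[j]}$ in a neighborhood of $(x,u)$. Indeed, for both maps we locally have $W(q_i)=\gamma_i=0$ for $i>j$, $\pi_i=0$ for $i>j+1$, and $g_{j+1}=0$.

Fix an admissible controller, and define an auxiliary run with a counter $j$ that starts at zero. At the beginning of each step, increase $j$ by one if $j<M$ and gate $j+1$ is accessible. Then answer all evaluations and propagate the state using $\psi^{[j]}$. After the counter update, gate $j+1$ is not accessible, because consecutive gates require opposite signs.

The states $X_0,\dots,X_r,Z$ obey their true equations in this run, so Lemma 6 applies. Split the increments of the counter into disjoint groups of $r+3$. The counter cannot reach $M$ before time
$$T_r:=\max\Big\{\eta(M-1),\ \Big\lfloor\frac M{r+3}\Big\rfloor\frac\rho8\,e^{-\ell/r}\Big\}.$$

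*Step 5 (comparison with the true run).* Fix $T<T_r$. Up to time $T$, the auxiliary run evaluates, applies or returns at most $n_T:=(m+2)(T/\eta+1)$ inputs, and each has $\|w\|\le2$.

Fix one of these inputs by its position in the run, and fix $j<M$. The event that the counter equals $j$ at that moment is determined by the seed and $\theta_1,\dots,\theta_j$. On this event, so is $w$. Conditionally on these variables, each $\theta_i$ with $i>j$ is uniform on the unit sphere of a subspace of dimension at least $p-M$. The conditional mean of $(\theta_i^\top w)^2$ is therefore at most $4/(p-M)$.

By Markov's inequality and a union bound, (18) fails for some input with probability at most
$$\frac{4Mn_T}{(p-M)\delta^2}.$$
This is at most $1/4$ for large $p$.

If (18) never fails, induction over the evaluations and steps shows that the true and auxiliary runs coincide up to time $T$. Any point returned by then has $|q_M|<\delta\le\sigma/4$, so it is not $\varepsilon$-stationary by Lemma 5. The success probability averaged over frames is thus at most $1/4$, and the same bound holds for at least one fixed frame. Hence $T^\ast\ge T_r$.

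*Step 6 (choice of $r$).* We have $M\ge c\rho^r/\varepsilon^2$. Taking $r=1$ gives $T^\ast\ge c\eta/\varepsilon^2$. Taking $r=\lceil\sqrt{\ell/a}\rceil$ gives $\rho^r\ge\rho e^{-\sqrt{a\ell}}$ and $e^{-\ell/r}\ge e^{-\sqrt{a\ell}}$, so that
$$T^\ast\ge\frac{c\,e^{-2\sqrt{a\ell}}}{\sqrt\ell\,\varepsilon^2}.$$
The larger of these two bounds is at least $c/(\sqrt\ell\,S\varepsilon^2)$. Both plants have $r+3=O(\sqrt\ell)$ states. ∎
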